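\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\cost}{\mathcal{C}}

\begin{document}

\title{\LARGE \bf Exact Desynchronization of Two Kuramoto Communities by Controlling One: Local Controllability and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-community noisy Kuramoto model with unit diffusion and nonzero cross-coupling, controlled by two first-harmonic inputs on one community.
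At the uniform state, the linearization controls only four directions.
We prove that the nonlinear system nevertheless reaches this state exactly, in any time $T>0$, from all sufficiently close data.
The input amplitude needed for an $L^2$-ball of radius $\varepsilon\to0$ is $\exp(-(4\pi+o(1))\sqrt{T\log(1/\varepsilon)})$.
The same holds for almost every member of an analytic deformation of the kernels, which covers a cell-sorting model at almost every regularization width.
If the Kuramoto couplings also satisfy $K_s-|K_c|<2$, all $L^2$ data can be steered to the uniform state in a common finite time.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two-species McKean--Vlasov equations are used to study synchrony between communities of oscillators~\cite{Meylahn} and the sorting of interacting populations~\cite{GHLP}.
Often only one population can be stimulated, as in schemes for suppressing neural synchrony~\cite{TR}.
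Building on their single-density theory~\cite{KMPsingle}, Kalise, Moschen, and Pavliotis~\cite{KMP} identified the threshold $\delta_1^\star$ for the decay rates that controls on species $1$ can impose on the linearized dynamics.
Their two examples, a Kuramoto model and a cell-sorting model, show the same dichotomy~\cite[Cors.~4.1 and~4.2]{KMP}.
The threshold is infinite at equilibria where species $2$ is nonuniform.
It equals $16\pi^2$ at the uniform state, where infinitely many modes of species $2$ are invisible to species $1$.

This paper asks whether the uniform state can nevertheless be \emph{reached exactly}, and with how small an input.
We allow only the profiles $\cos(2\pi x)$ and $\sin(2\pi x)$ on species $1$, so the linearization misses every harmonic $|k|\ge2$ of both species.
For the Kuramoto model with nonzero cross-coupling, Theorem~\ref{thm:main} shows that all data within a small $L^2$-distance $\varepsilon$ can be made uniform at any prescribed time $T$.
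The least input amplitude $\cost_T(\varepsilon)$ that suffices satisfies
\begin{equation}
\label{eq:intro}
\log\cost_T(\varepsilon)=-4\pi\sqrt{T\log(1/\varepsilon)}+O\big((\log\log(1/\varepsilon))^5\big).
\end{equation}
The leading term does not depend on the couplings.
The theorem also covers almost every member of an analytic deformation of the cosine kernels, and its lower bound holds for all even $C^2$ kernels.
To interpret~\eqref{eq:intro}, note that diffusion leaves a residue $\varepsilon e^{-4\pi^2k^2T}$ in mode $k\ge1$, while an input of size $\eta$ reaches that mode at order $\eta^k$.
Balancing the two for the worst $k$ gives the leading term.

Exact controllability to the ground state of bilinear parabolic equations, including Fokker--Planck equations, is proved in~\cite{ACU1,ACU2} when the linearization is null controllable.
Space-dependent controls are treated in~\cite{DL}.
For inputs on finitely many Fourier modes, the Agrachev--Sarychev method~\cite{AS,Shirikyan} yields approximate controllability and control of finite-dimensional projections.
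The exact results for the heat and Schr\"odinger equations on the circle in~\cite{DPU,Nersesyan} add two profiles that excite every frequency.
Uncontrollable linearizations of parabolic systems are overcome in~\cite{CGR,CL} with controls that are arbitrary on an open set.
Closest to our question, Beauchard and Marbach~\cite{BM} construct scalar-input parabolic equations whose quadratic term recovers infinitely many lost directions.
In our problem each order of the expansion in the input reaches only finitely many modes, so no finite order suffices.
We know of no published result on exact controllability of a McKean--Vlasov system in this situation, or on its cost.

The proof exploits the dichotomy of~\cite{KMP} through Coron's return method~\cite{Coron}.
We leave the uniform state for a small, rapidly rotating wave, correct the error there, and come back.
Fast rotation makes the return exponentially accurate, as in adiabatic theory~\cite{Neishtadt,Nenciu}.
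The main new estimate is a quantitative Kalman condition for each pair of modes along the wave.
The excursion is then repeated on shrinking time intervals, in the manner of~\cite{LR,ACU1}; see~\cite{Marbach} for an account of such iterations.
Section~\ref{sec:dynamics} sets up the equations and two basic estimates.
Section~\ref{sec:control} builds the control and determines its cost.
Section~\ref{sec:examples} treats the two models of~\cite{KMP}, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph*{Notation}
Let $\T\coloneqq\R/\Z$ and $\widehat f(k)\coloneqq\int_\T fe^{-2\pi\ii kx}\,dx$.
The norm of $X\coloneqq\ell^1(\Z\setminus\{0\};\C^2)$ is $\|\cdot\|$, and $\|\xi\|_\eta\coloneqq\sum_{k\ne0}\eta^{-|k|}|\xi(k)|$ for $0<\eta\le1$.
We set $(D\xi)(k)\coloneqq k\xi(k)$ and call $\xi$ \emph{real} if $\xi(-k)=\overline{\xi(k)}$.
For a pair of densities $\mu$, the sequence of its Fourier coefficients with $k\neq0$ is $\widehat\mu$.
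Positive constants $c,C$ may change between occurrences.

\section{Two-Species Dynamics Near the Uniform State}
\label{sec:dynamics}

Let $W_{ij}\in C^2(\T)$, $i,j\in\{1,2\}$, be real and even, with $W_{12}=W_{21}$.
We study the controlled Wasserstein gradient flow
\begin{equation}
\label{eq:pde}
\partial_t\mu_i=\partial_x^2\mu_i+\partial_x\Big[\mu_i\,\partial_x\Big(\sum_{j=1}^2W_{ij}\ast\mu_j+\ind_{\{i=1\}}\big(u_1(t)\cos2\pi x+u_2(t)\sin2\pi x\big)\Big)\Big].
\end{equation}
Initial data $\mu^0$ are pairs of probability densities in $L^2(\T)$, and $u$ is bounded and measurable.
The drift is then bounded a priori, and there is a unique global solution, continuous in $L^2$.
The uniform state $\bar\mu\coloneqq(1,1)$ is stationary for $u=0$.
With $\inf\emptyset\coloneqq+\infty$, the \emph{cost} of reaching it is
\[
\cost_T(\varepsilon)\coloneqq\sup_{\|\mu^0-\bar\mu\|_{L^2}\le\varepsilon}\ \inf\big\{\|u\|_{L^\infty(0,T)}:\mu(T)=\bar\mu\big\}.
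\]

A family $(W^\zeta)_{\zeta\in(-1,1)}$ of such kernels is an \emph{analytic deformation} if the following hold.
\begin{itemize}
\item[(D1)] For $k\ne0$, the map $\zeta\mapsto\widehat W_{ij}^\zeta(k)$ extends holomorphically to the unit disc, and $\sup_{k\neq0}k^2|\widehat W^\zeta_{ij}(k)|$ is locally bounded there.
\item[(D2)] $\widehat W^0_{ij}(k)=0$ for $|k|\ge2$, and $\widehat W^0_{12}(1)\ne0$.
\end{itemize}
Thus $\zeta=0$ is a Kuramoto model with nonzero cross-coupling.

In all propositions and proofs, time is multiplied by $4\pi^2$.
Theorem~\ref{thm:main} and the corollaries are stated in the time of~\eqref{eq:pde}.
Fix a scale $\eta\in(0,1]$ and set
\[
\widehat\mu(k)=\eta^{|k|}d(k),\qquad -\tfrac12(u_1-\ii u_2)=\eta v,\qquad\kappa\coloneqq\eta^2,\qquad g_{ij}\coloneqq-\widehat W_{ij}.
\]
Then $\|d\|=\|\widehat\mu\|_\eta$.
With the convention $d_i(0)=1$, equation~\eqref{eq:pde} becomes
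\begin{equation}
\label{eq:fourier}
\dot d=-D^2d+DG(d,v),\qquad
G_i(d,v)(k)\coloneqq\sum_{m\ne0}\kappa^{(|m|+|k-m|-|k|)/2}\,m f_i(m)\,d_i(k-m),
\end{equation}
where
\[
f_i(m)\coloneqq\sum_jg_{ij}(m)d_j(m)+\ind_{\{i=1\}}\big(v\ind_{\{m=1\}}+\bar v\ind_{\{m=-1\}}\big).
\]
The exponent of $\kappa$ is a nonnegative integer, so $G$ makes sense for complex $|\kappa|\le1$.
Sorting terms by degree, we write
\[
G(d,v)=\mathcal Ld+\mathcal Ev+\mathcal Q(d,d)+\mathcal R(v)d,
\]
with $\mathcal Q$ symmetric and $\mathcal E,\mathcal R$ real-linear in $v$.
Since $m^2g_{ij}(m)$ is bounded, Young's inequality bounds these maps and $D\mathcal L$ on $X$, uniformly in $|\kappa|\le1$.
From $|k|\le|m|+|k-m|$ we also get
\begin{equation}
\label{eq:leibniz}
\|D\mathcal Q(\xi,y)\|\le C\big(\|D\xi\|\|y\|+\|\xi\|\|Dy\|\big),\qquad\|D\mathcal R(v)\xi\|\le C|v|\|D\xi\|.
\end{equation}
Evolution equations in $X$ are understood through Duhamel's formula.

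Solutions of~\eqref{eq:pde} enter $X$ immediately.
For $\eta=1$ and $u=0$, the sequence $G_i$ consists, up to a constant factor, of Fourier coefficients of $\mu_i\sum_jW_{ij}'\ast(\mu_j-1)$.
Hence $\|G\|_{\ell^2}\le C\|\mu-\bar\mu\|_{L^2}$, and Gronwall's lemma controls $\|\mu-\bar\mu\|_{L^2}$.
As maps $\ell^2\to\ell^1$, the operators $e^{-tD^2}$ and $De^{-tD^2}$ have norms $O(t^{-1/4})$ and $O(t^{-3/4})$.
Therefore
\begin{equation}
\label{eq:smoothing}
\|\widehat\mu(t)\|\le Ct^{-1/4}\|\mu^0-\bar\mu\|_{L^2},\qquad0<t\le1,\quad u=0.
\end{equation}

\begin{proposition}
\label{prop:stability}
Given $T,M>0$, there are $c,C$, independent of $\omega\in\R$ and $\kappa$, with the following property.
If $\|B(t)\|_{X\to X}\le M$ and $\rho\coloneqq\|\xi(0)\|+\sup_t\|r(t)\|\le c$, then
\begin{equation}
\label{eq:perturbation}
\dot\xi=-D(D+\ii\omega)\xi+D\big[B(t)\xi+\mathcal Q(\xi,\xi)+r(t)\big]
\end{equation}
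has a unique solution in $C([0,T];X)$, and $\sup_t\|\xi(t)\|\le C\rho$.
If $\mathcal Q$ is omitted, $\rho$ need not be small.
\end{proposition}

\begin{proof}
We have $\|De^{-tD(D+\ii\omega)}\|\le t^{-1/2}$.
In the norm $\sup_te^{-\lambda t}\|\xi(t)\|$, the Duhamel integral is thus bounded by $\sqrt{\pi/\lambda}$ times the norm of the bracket.
Fix $\lambda$ with $M\sqrt{\pi/\lambda}\le1/4$ and apply the contraction principle in a ball of radius $C\rho$.
Uniqueness follows from the same estimate with larger $\lambda$.
\end{proof}

The second estimate tracks the gain of analyticity with the exact constant.
Take $\eta=1$ and let $S(t)\coloneqq e^{t(-D^2+D\mathcal L)}$.
This semigroup acts on mode $k$ by the matrix $e^{-k^2t}e^{tk^2g(k)}$.
The second factor and its inverse are bounded uniformly in $k$ and $t\le T$.

\begin{proposition}
\label{prop:analytic}
Given $T>0$, there are $c,C$ with the following property.
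Let $\sigma\ge1$, $t_1\le T$, and $|\xi|_t\coloneqq\sum_ke^{\sigma t|k|}|\xi(k)|$.
Suppose that $\xi\in C([0,t_1];X)$ solves
\[
\dot\xi=-D^2\xi+D[\mathcal L\xi+B(t)\xi+\mathcal Q(\xi,\xi)],
\]
where $|B(t)y|_t\le\beta|y|_t$ for all $y$, and $B(t)$ is uniformly bounded on $X$.
Set $\rho\coloneqq e^{\sigma^2t_1/4}\|\xi(0)\|$.
If $\sigma(\beta+\rho)\le c$, then
\[
|\xi(t_1)|_{t_1}\le C\rho,\qquad|\xi(t_1)-S(t_1)\xi(0)|_{t_1}\le C\sigma(\beta+\rho)\rho.
\]
\end{proposition}

\begin{proof}
Since $\sigma|k|-k^2=\sigma^2/4-(|k|-\sigma/2)^2$, for $s<t$ we have
\[
|S(t-s)y|_t\le Ce^{\sigma^2(t-s)/4}|y|_s,\qquad
|DS(t-s)y|_t\le C\big(\sigma+(t-s)^{-1/2}\big)e^{\sigma^2(t-s)/4}|y|_s.
\]
The weights are submultiplicative, so $\mathcal Q$ is bounded in $|\cdot|_t$ uniformly in $t$ and $\sigma$.
Use the norm $\sup_te^{-\sigma^2t/4}|\xi(t)|_t$.
On a ball of radius $C\|\xi(0)\|$, the Duhamel integral vanishes at the origin and has Lipschitz constant $C\sigma(\beta+\rho)$.
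The contraction principle gives a solution obeying both bounds, and it equals $\xi$ by uniqueness in $C([0,t_1];X)$.
\end{proof}

\section{Exact Control Through One Species}
\label{sec:control}

Fix an analytic deformation.
One excursion from the uniform state is governed by a large integer $L$, through
\[
\ell\coloneqq\log L,\qquad N\coloneqq\lceil L/\ell^4\rceil,\qquad\theta\coloneqq\ell^9/L,\qquad\omega\coloneqq L^4.
\]
It lasts a time $4\theta$, rotates at frequency $\omega$, and corrects the modes $|k|\le N$.
We shall use
\begin{equation}
\label{eq:scales}
N\log\omega\le CL/\ell^3,\qquad N^2\theta\ge L\ell,\qquad N^2/\omega\to0.
\end{equation}
Fix $R<1$.
Constants below are independent of $L$, of $|\kappa|\le1$, and of $|\zeta|\le R$.

\subsection{Switching a rotating wave on and off}

In~\eqref{eq:fourier}, choose
\begin{equation}
\label{eq:input}
v(t)=a(t)e^{\ii\omega t}-\sum_jg_{1j}(1)\,d_j(t,1),\qquad a(t)\in\R.
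\end{equation}
The second term amounts to replacing $g_{1j}(\pm1)$ by $0$.
We make this replacement in $G$ until the end of the proof of Prop.~\ref{prop:iteration}.
In the rotating frame $d(k)=e^{\ii k\omega t}y(k)$,
\begin{equation}
\label{eq:rotating}
\dot y=A_0y+DG(y,a),\qquad A_0\coloneqq-D(D+\ii\omega).
\end{equation}
Since $\|(D+\ii\omega)^{-1}\|\le1/\omega$, the map $y\mapsto(D+\ii\omega)^{-1}G(y,1)$ contracts the unit ball of $X$ by a factor $C/\omega$.
Its fixed point $y^\ast$, the \emph{rotating wave}, is stationary for~\eqref{eq:rotating} with $a=1$.
It satisfies $\|y^\ast\|\le C/\omega$ and $\|Dy^\ast\|\le C$.
It is holomorphic in $(\kappa,\zeta)$, and real when these parameters are real.

Let $\chi$ be the convolution of $\ind_{[\theta/2,7\theta/2]}$ with $L$ copies of a standard mollifier of radius $\theta/(3L)$; compare~\cite[Sec.~1.4]{Hormander}.
Then $\chi$ is supported in $(0,4\theta)$, equals $1$ near $[\theta,3\theta]$, and satisfies $|\chi^{(j)}|\le(C_0L/\theta)^j$ for $0\le j\le L$.

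\begin{proposition}
\label{prop:switching}
For large $L$, there is a smooth $\bar y:[0,4\theta]\to X$ with $\bar y(0)=\bar y(4\theta)=0$ such that
\[
\dot{\bar y}=A_0\bar y+DG(\bar y,\chi)+Dr,\qquad\|r\|\le e^{-2L},\qquad\|\bar y\|\le C/L.
\]
Moreover, $\|\bar y-y^\ast\|\le e^{-2L}$ on $[\theta,3\theta]$.
\end{proposition}

\begin{proof}
For $n\le L$, set
\[
\|y\|_{(n)}\coloneqq\sum_{j=0}^n\frac1{j!}\Big(\frac{\theta}{C_0L}\Big)^j\sup_t\|y^{(j)}(t)\|.
\]
These norms are submultiplicative by the Leibniz rule.
Also $\|\chi\|_{(n)}\le e$ and $\|\dot y\|_{(n-1)}\le CL^3\|y\|_{(n)}$.
Consider
\[
\Theta y\coloneqq(D+\ii\omega)^{-1}\big[G(y,\chi)-D^{-1}\dot y\big].
\]
From the unit ball of $\|\cdot\|_{(n)}$ to $\|\cdot\|_{(n-1)}$, the bracket is bounded by $CL^3$ and is $CL^3$-Lipschitz.
For $\Theta$, both constants are therefore $C/L$.
The iterates $y_0=0$, $y_{j+1}=\Theta y_j$ satisfy
\[
\|y_j\|_{(L-j)}\le C/L,\qquad\|y_{j+1}-y_j\|_{(L-j-1)}\le(C/L)^{j+1},\qquad j<L.
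\]
Take $\bar y\coloneqq y_{L-1}$.
Its residual is $r=(D+\ii\omega)(y_{L-1}-y_L)$, the difference of the brackets at $y_{L-2}$ and $y_{L-1}$.
Thus $\|r\|\le CL^3(C/L)^{L-1}\le e^{-2L}$.
The map $\Theta$ is local in time, so all iterates vanish near $0$ and $4\theta$.
On $[\theta,3\theta]$ they are the Picard iterates for $y^\ast$, whence $\|\bar y-y^\ast\|\le(C/\omega)^{L-1}$ there.
\end{proof}

\subsection{Visibility of the modes along the wave}

The linearization of~\eqref{eq:rotating} at $(y^\ast,1)$ is $\dot\xi=A\xi+wb$, where
\[
A\coloneqq A_0+D\mathcal B,\qquad\mathcal B\coloneqq\partial_yG(y^\ast,1),\qquad b\coloneqq D\,\partial_aG(y^\ast,1).
\]
We have $\|\mathcal B\|\le C$, and~\eqref{eq:leibniz} gives $\|D\mathcal B\xi\|\le C\|D\xi\|$ and $\|b\|\le C$.
In particular $A$, with the domain of $D^2$, generates an analytic semigroup.

The operator $A_0$ has the double eigenvalues $\lambda_k\coloneqq-k(k+\ii\omega)$, with coordinate projections $P_k^0$.
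Let $1\le|k|\le N$ and $|z-\lambda_k|=\omega/3$.
Then $|z-\lambda_m|\ge\frac\omega3\max(1,|m-k|)$ for all $m$, so $\|D(z-A_0)^{-1}\|\le CN/\omega$.
A Neumann series gives $\|(z-A)^{-1}-(z-A_0)^{-1}\|\le CN/\omega^2$.
The Riesz projection $P_k$ of $A$ for this circle therefore has rank two, and
\begin{equation}
\label{eq:riesz}
\|P_k-P_k^0\|\le CN/\omega,\qquad\|(A-\lambda_k)P_k\|\le CN.
\end{equation}
Hence $\xi\mapsto\xi(k)$ is an isomorphism $\Ran P_k\to\C^2$ with $\|\xi\|\le2|\xi(k)|$.
Controllability of this block is measured by the Kalman determinant
\[
\Delta_k(\kappa,\zeta)\coloneqq\det\big((P_kb)(k),\,(AP_kb)(k)\big).
\]
It is holomorphic, and~\eqref{eq:riesz} gives $|\Delta_k|\le CN\le\omega$.
For real parameters, $\Delta_{-k}=\overline{\Delta_k}$.

We first compute at $\kappa=\zeta=0$, where the system is triangular.
For $k\ge2$ the two species then share the eigenvalue $\lambda_k$, and they separate only at first order in $\kappa$.
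Accordingly, set
\[
H_1(\zeta)\coloneqq\Delta_1(0,\zeta),\qquad H_k(\zeta)\coloneqq\partial_\kappa\Delta_k(0,\zeta)\quad(k\ge2).
\]

\begin{proposition}
\label{prop:kalman}
For large $L$, we have $|H_k(0)|\ge\omega^{-CN}$ for $1\le k\le N$.
\end{proposition}

\begin{proof}
Take $\zeta=0$ and write $\Omega\coloneqq\ii\omega$, $p\coloneqq g_{21}(1)\ne0$, and $q\coloneqq g_{22}(1)$.
Define
\[
\varphi_1^\pm\coloneqq0,\qquad\varphi_2^\pm(\xi)\coloneqq p\xi_1(\pm1)+q\xi_2(\pm1),\qquad F_1^\pm\coloneqq1,\qquad F_2^\pm\coloneqq\varphi_2^\pm(y^\ast).
\]
With $\xi_i(0)=0$ and $y_i^\ast(0)=1$, formula~\eqref{eq:fourier} gives, for $j\ge1$,
\begin{equation}
\label{eq:A}
\begin{aligned}
(A\xi)_i(j)=\lambda_j\xi_i(j)&+j\big[F_i^+\xi_i(j-1)+\varphi_i^+(\xi)y_i^\ast(j-1)\big]\\
&-\kappa j\big[F_i^-\xi_i(j+1)+\varphi_i^-(\xi)y_i^\ast(j+1)\big].
\end{aligned}
\end{equation}

\emph{Step 1: the input vector at $\kappa=0$.}
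Positive and negative modes now decouple.
Set
\[
s_j\coloneqq\prod_{m=1}^j(m+\Omega)^{-1},\qquad\alpha\coloneqq\frac p{1+\Omega-q},\qquad\phi(z)\coloneqq\frac p{z-\lambda_1-q}.
\]
The stationary equation gives $y_i^\ast(j)=(F_i^+)^js_j$, with $F_2^+=\alpha$ and $F_2^-=\bar\alpha$.
Also $b(j)=(js_{j-1},0)$.
Substitution in~\eqref{eq:A} shows that
\[
\big((z-A)^{-1}b\big)(j)=Y_j(z)\,\big(1,\alpha^{j-1}\phi(z)\big),\qquad(z-\lambda_j)Y_j=j(Y_{j-1}+s_{j-1}),\quad Y_0=0.
\]
For $k=1$, contour integration gives $(P_1b)(1)=(1,0)$ and $(AP_1b)(1)=(\lambda_1,p)$.
Thus $H_1(0)=p$.

Let $k\ge2$.
The only pole inside the $k$-th circle is $\lambda_k$, so
\[
\mathsf b\coloneqq(P_kb)(k)=\beta_k\big(1,\alpha^{k-1}\phi(\lambda_k)\big),\qquad\beta_k\coloneqq\operatorname{Res}_{\lambda_k}Y_k.
\]
Using $\lambda_k-\lambda_m=-(k-m)(k+m+\Omega)$, we find
\begin{align*}
\beta_k&=\sum_{j=1}^kjs_{j-1}\prod_{m=j}^{k-1}\frac{m+1}{\lambda_k-\lambda_m}
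=ks_{2k-1}\sum_{j=1}^k(-1)^{k-j}\binom{k-1}{j-1}\prod_{m=j}^{j+k-1}(m+\Omega)\\
&=k\cdot k!\,(k+\Omega)\,s_{2k-1}.
\end{align*}
The last sum is the $(k-1)$-th forward difference of a rising factorial of degree $k$, evaluated at $j=1$.
In particular, $|\beta_k|\ge(2\omega)^{-2k}$.

\emph{Step 2: splitting of the eigenvalue.}
Let $\mathsf A(\kappa)$ be the matrix of $A|_{\Ran P_k}$ in the coordinates $\xi\mapsto\xi(k)$.
At $\kappa=0$, the sequences supported in $\{j\ge k\}$ are invariant under $A$ and its resolvent.
They contain $\Ran P_k=\Ran(P_kP_k^0)$, so $\mathsf A(0)=\lambda_kI$.
Denoting $\partial_\kappa|_{\kappa=0}$ by a prime, we obtain
\[
H_k(0)=\det(\mathsf b,\mathsf A'\mathsf b).
\]
For each $\kappa$, let $\xi\in\Ran P_k$ have $k$-th coefficient equal to the fixed vector $\mathsf b$.
At $\kappa=0$ it is an eigenvector, and~\eqref{eq:A} gives
\[
\xi_i(k+1)=\frac{(k+1)F_i^+\mathsf b_i}{2k+1+\Omega}.
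\]
The vector $(A-\lambda_k)\xi$ lies in $\Ran P_k$, has $k$-th coefficient $(\mathsf A-\lambda_k)\mathsf b$, and vanishes at $\kappa=0$.
Its derivative $(A-\lambda_k)\xi'+A'\xi$ is therefore supported in $\{j\ge k\}$, with $k$-th coefficient $\mathsf A'\mathsf b$.
By~\eqref{eq:A}, $(A'\xi)_i(j)=-jF_i^-\xi_i(j+1)$ for $1\le j\le k$.

Rows $1,\dots,k-2$ give successively $\xi'(j)=0$ for $1\le j\le k-2$.
Since $\xi'(k)=0$, rows $k-1$ and $k$ read
\begin{align*}
(2k-1+\Omega)\,\xi_i'(k-1)&=(k-1)F_i^-\mathsf b_i-\varphi_i^+(\xi'),\\
(\mathsf A'\mathsf b)_i&=kF_i^+\xi_i'(k-1)+k\varphi_i^+(\xi')y_i^\ast(k-1)-kF_i^-\xi_i(k+1),
\end{align*}
where $\varphi_i^+(\xi')=0$ unless $k=2$.
Eliminating $\xi'(k-1)$ and $\xi(k+1)$ yields
\[
(\mathsf A'\mathsf b)_i=\nu_kF_i^+F_i^-\mathsf b_i+\ind_{\{k=2\}}\frac{4F_i^+\varphi_i^+(\xi')}{(1+\Omega)(3+\Omega)},\qquad\nu_k\coloneqq\frac{-2k(k+\Omega)}{(2k+\Omega)^2-1}.
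\]
For $k=2$, row $1$ gives $|\xi'(1)|\le C|\beta_2|/\omega$.
The last term vanishes for $i=1$ and is $O(\omega^{-4}|\beta_2|)$ for $i=2$.
Consequently,
\[
H_k(0)=\beta_k^2\Big[\nu_k(|\alpha|^2-1)\alpha^{k-1}\phi(\lambda_k)+\ind_{\{k=2\}}O(\omega^{-4})\Big].
\]
Uniformly in $2\le k\le N$, we have $|\nu_k|\asymp k/\omega$, $|\alpha|\asymp1/\omega$, and $|\phi(\lambda_k)|\asymp1/(k\omega)$.
The first term in the bracket thus has modulus at least $(c/\omega)^{k+1}$, which dominates the error when $k=2$.
\end{proof}

The value $\kappa=0$ is not physical.
We move away from it with a form of Cartan's classical minimum modulus estimate~\cite[Ch.~I]{Levin}, whose short proof we include.

\begin{proposition}
\label{prop:cartan}
For $R\in(0,1)$ there is $C$ with the following property.
Let $\Phi$ be holomorphic in the unit disc, with $|\Phi|\le1$ and $m\coloneqq\max_{|z|\le R}|\Phi(z)|>0$, and let $0<\delta\le1/2$.
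Then $|\Phi(t)|\ge m^{C\log(1/\delta)}$ for all $t\in[-R,R]$ outside a set of measure at most $\delta$.
\end{proposition}

\begin{proof}
Let $z_1,\dots,z_n$ be the zeros in $|z|\le(1+R)/2$, and write $\Phi=\Phi_0\prod_j\frac{z-z_j}{1-\bar z_jz}$, so that $|\Phi_0|\le1$.
On $|z|\le R$, each factor has modulus at most a constant smaller than $1$.
Hence $n\le C\log(1/m)$.
Harnack's inequality for $-\log|\Phi_0|$ gives $|\Phi_0|\ge m^C$ on $|z|\le R$.
If $n\ge1$, the arithmetic-geometric mean inequality gives
\[
\int_{-1}^1\prod_j|t-z_j|^{-1/(2n)}\,dt\le\frac1n\sum_j\int_{-1}^1|t-z_j|^{-1/2}\,dt\le4.
\]
Thus $\prod_j|t-z_j|\ge(\delta/4)^{2n}$ outside a set of measure at most $\delta$.
Since $|1-\bar z_jt|\le2$, the claim follows.
\end{proof}

\begin{proposition}
\label{prop:parameters}
There is a set $Z\subset(-1,1)$ of full measure, containing $0$, with the following property.
For $\zeta\in Z$, all sufficiently large $L$, and every $\kappa\in[e^{-L/\ell^2},1/4]$, some $\tilde\kappa\in[\kappa,(1+1/L)\kappa]$ satisfies
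\begin{equation}
\label{eq:good}
|\Delta_k(\tilde\kappa,\zeta)|\ge e^{-CL/\ell},\qquad1\le|k|\le N.
\end{equation}
Here $C$ and the threshold for $L$ may depend on $\zeta$, but not on $\kappa$.
\end{proposition}

\begin{proof}
Cauchy's estimate gives $|H_k|\le\omega$.
Apply Prop.~\ref{prop:cartan} to $z\mapsto H_k(Rz)/\omega$ with $\delta=L^{-3}$.
By Prop.~\ref{prop:kalman} and~\eqref{eq:scales},
\begin{equation}
\label{eq:H}
\min_{1\le k\le N}|H_k(\zeta)|\ge e^{-CL/\ell^2}
\end{equation}
for $\zeta\in[-R^2,R^2]$ outside a set of measure at most $NL^{-3}\le L^{-2}$.
By the Borel--Cantelli lemma, almost every such $\zeta$ satisfies~\eqref{eq:H} for all large integers $L$.
So does $\zeta=0$, by Prop.~\ref{prop:kalman}.
Letting $R\to1$ along a sequence defines $Z$.

Fix $\zeta\in Z$ and set $\Phi(z)\coloneqq\Delta_k(4\kappa z,\zeta)/\omega$.
Cauchy's estimate and~\eqref{eq:H} give
\[
\max_{|z|\le1/2}|\Phi|\ge\kappa|H_k(\zeta)|/\omega\ge e^{-CL/\ell^2}.
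\]
Apply Prop.~\ref{prop:cartan} with radius $1/2$ and $\delta=L^{-3}$, for each $1\le k\le N$.
The exceptional sets have total measure at most $L^{-2}$, so they do not cover $[\frac14,\frac14(1+1/L)]$.
A remaining point $z$ gives $\tilde\kappa=4\kappa z$.
Negative $k$ follow by conjugation.
\end{proof}

\subsection{Reaching the uniform state}

\begin{proposition}
\label{prop:linear}
Let $L$ be large, and let $A,b$ correspond to real parameters satisfying~\eqref{eq:good}.
For each real $\xi^0\in X$ there is a real-valued $w\in C_c^\infty(0,\theta)$ such that the solution of $\dot\xi=A\xi+wb$, $\xi(0)=\xi^0$, satisfies
\[
\|w\|_\infty+\sup_{t\le2\theta}\|\xi(t)\|\le e^{CL/\ell}\|\xi^0\|,\qquad\|\xi(2\theta)\|\le e^{-L}\|\xi^0\|.
\]
\end{proposition}

\begin{proof}
Let $P\coloneqq\sum_{1\le|k|\le N}P_k$, and define $P^0$ likewise.
By~\eqref{eq:riesz}, $\|P-P^0\|\le1/2$ and $\|AP\|\le\omega^2$.

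We first invert the Kalman matrix on $\Ran P$.
Let $\Pi_k$ be the product of the characteristic polynomials of $A|_{\Ran P_m}$ over $1\le|m|\le N$, $m\ne k$.
It has degree $4N-2$ and coefficients bounded by $\omega^{CN}$, and $\Pi_k(A)$ annihilates the blocks $m\neq k$.
Its roots are at distance at least $\omega-CN$ from $\lambda_k$.
By~\eqref{eq:riesz}, $\Pi_k(A)$ has an inverse of norm at most $1$ on $\Ran P_k$.
For $y\in\Ran P$, Cramer's rule gives
\[
\Pi_k(A)^{-1}P_ky=(a_k+a_k'A)P_kb,\qquad|a_k|+|a_k'|\le\omega^C\|y\|/|\Delta_k|.
\]
Hence
\[
y=\sum_k\Pi_k(A)(a_k+a_k'A)Pb=\sum_{j<4N}c_j(y)A^jPb,\qquad|c_j(y)|\le e^{CL/\ell}\|y\|.
\]
Since $\dim\Ran P=4N$, the vectors $A^jPb$ form a basis.
They are real, so the linear functionals $c_j$ take real values on real $y$.

Let $\psi\coloneqq\chi'|_{(0,\theta)}$.
It has integral $1$, and $|\psi^{(j)}|\le\omega^{j+1}$ for $j<4N$.
We use the classical control
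\[
w(t)\coloneqq-\sum_{j<4N}\frac{d^j}{dt^j}\Big[\psi(t)\,c_j\big(e^{tA}P\xi^0\big)\Big].
\]
Integration by parts in $\Ran P$ gives $\int_0^\theta w(t)e^{-tA}Pb\,dt=-P\xi^0$, that is, $P\xi(\theta)=0$.
Prop.~\ref{prop:stability} bounds $e^{tA}$ uniformly for $t\le1$.
Thus $\|w\|_\infty\le\omega^{CN}e^{CL/\ell}\|\xi^0\|$, and the first estimate follows from~\eqref{eq:scales} and Prop.~\ref{prop:stability}.

For $t\ge\theta$ we have $P\xi(t)=0$, so $\|\xi(t)\|\le2\|(I-P^0)\xi(t)\|$.
Duhamel's formula for the modes $|k|>N$ gives
\[
\|\xi(t)\|\le2e^{-N^2(t-\theta)}\|\xi(\theta)\|+C\int_\theta^t\frac{e^{-3N^2(t-s)/4}}{\sqrt{t-s}}\|\xi(s)\|\,ds.
\]
Multiply by $e^{N^2(t-\theta)/2}$ and take the supremum over $[\theta,2\theta]$.
The integral term carries a factor $C/N$ and can be absorbed.
Therefore $\|\xi(2\theta)\|\le4e^{-L\ell/2}\|\xi(\theta)\|\le e^{-L}\|\xi^0\|$.
\end{proof}

\begin{proposition}
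\label{prop:iteration}
Let $\zeta\in Z$, let $L$ be sufficiently large, and let $\eta^2\in[e^{-L/\ell^2},1/8]$.
Every state with $\|\widehat\mu\|_\eta\le e^{-L}$ can be steered to $\bar\mu$ within time $C\ell^9/L$, by a control with $\|u\|_\infty\le C\eta$.
\end{proposition}

\begin{proof}
We begin with one excursion.
Take $\tilde\kappa=\tilde\eta^2$ from Prop.~\ref{prop:parameters} and use~\eqref{eq:rotating} at scale $\tilde\eta\ge\eta$.
Then $\|y(0)\|\le e^{-L}$.

On $[0,\theta]$, set $a=\chi$.
The difference $y-\bar y$ solves~\eqref{eq:perturbation} with $B=\partial_yG(\bar y,\chi)$ and a source of size $e^{-2L}$.
By Props.~\ref{prop:stability} and~\ref{prop:switching}, $\xi^0\coloneqq y(\theta)-y^\ast$ has norm at most $Ce^{-L}$.

On $[\theta,3\theta]$, set $a=1+w$, where $w$ and $\xi$ come from Prop.~\ref{prop:linear}, translated by $\theta$ in time.
Both are bounded by $e^{-9L/10}$.
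The remainder $y-y^\ast-\xi$ starts from zero and solves~\eqref{eq:perturbation} with
\[
B=\mathcal B+2\mathcal Q(\xi,\cdot)+\mathcal R(w),\qquad r=\mathcal Q(\xi,\xi)+\mathcal R(w)\xi.
\]
It is thus $O(e^{-9L/5})$.
As $\xi$ has size $O(e^{-2L})$ at the end of the interval, $\|y(3\theta)-y^\ast\|\le Ce^{-9L/5}$.

On $[3\theta,4\theta]$, set $a=\chi$ and compare with $\bar y$ again.
This gives
\[
\|\widehat\mu(4\theta)\|_{\tilde\eta}\le Ce^{-9L/5}\le e^{-\lceil3L/2\rceil}.
\]
Throughout the excursion, $\|\widehat\mu\|\le\|y\|\le C/L$, and $|u|\le C\tilde\eta$ by~\eqref{eq:input}.

Now repeat with $L_0=L$, $L_{j+1}=\lceil3L_j/2\rceil$, $\eta_0=\eta$, and $\eta_{j+1}=\tilde\eta_j$.
The scales are nondecreasing, and $\eta_j^2\le\eta^2\prod_n(1+1/L_n)\le2\eta^2\le1/4$.
Since $L/\log^2L$ increases, Prop.~\ref{prop:parameters} applies at every stage.
The durations $4(\log L_j)^9/L_j$ have sum at most $C\ell^9/L$, and the concatenated control is bounded by $C\eta$.
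During stage $j$ we have $\|\widehat\mu\|\le C/L_j\to0$.
By continuity, $\mu=\bar\mu$ at the final time.
\end{proof}

\subsection{The cost of exact control}

\begin{theorem}
\label{thm:main}
Let $T>0$ and write $\Lambda\coloneqq\log(1/\varepsilon)$.
\begin{itemize}
\item[(i)] For every analytic deformation there is a set $Z\subset(-1,1)$ of full measure, containing $0$ and independent of $T$, such that for $W=W^\zeta$ with $\zeta\in Z$ and all small $\varepsilon$,
\[
\cost_T(\varepsilon)\le\exp\big(-4\pi\sqrt{T\Lambda}+C(\log\Lambda)^5\big).
\]
\item[(ii)] For all even $C^2$ kernels and all small $\varepsilon$,
\[
\cost_T(\varepsilon)\ge c\,\Lambda^{-1}\exp\big(-4\pi\sqrt{T\Lambda}\big).
\]
\end{itemize}
The constants and the range of $\varepsilon$ depend on $T$ and the kernels.
In particular, in case (i), system~\eqref{eq:pde} is locally exactly controllable to $\bar\mu$ in arbitrarily short time by arbitrarily small inputs, and~\eqref{eq:intro} holds.
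\end{theorem}

\begin{proof}
Let $T$ now denote the rescaled horizon, so that the leading exponent is $2\sqrt{T\Lambda}$.

(i) Take $Z$ from Prop.~\ref{prop:parameters} and set
\[
h\coloneqq2\sqrt{T\Lambda}-4T(\log\Lambda)^5,\qquad\eta\coloneqq e^{-h},\qquad L\coloneqq\lceil h(\log h)^5\rceil.
\]
For small $\varepsilon$ we have $\eta^2\in[e^{-L/\ell^2},1/8]$.
The time needed in Prop.~\ref{prop:iteration} is at most $t_2\coloneqq C(\log h)^4/h$.
Put $t_1\coloneqq T-1/h-t_2$, and let $u=0$ up to time $1/h+t_1$.

By~\eqref{eq:smoothing}, $\|\widehat\mu(1/h)\|\le Ch^{1/4}e^{-\Lambda}$.
From that time, apply Prop.~\ref{prop:analytic} with $B=0$ and $\sigma=h/t_1$.
We have
\[
\frac{h^2}{4t_1}\le\frac{h^2}{4T}+Ch(\log h)^4,\qquad\Lambda-\frac{h^2}{4T}\ge2h(\log\Lambda)^5\ge2h(\log h)^5.
\]
Hence $\rho\le e^{-3L/2}$, the smallness condition holds, and $\|\widehat\mu(1/h+t_1)\|_\eta\le e^{-L}$.
Prop.~\ref{prop:iteration} then reaches $\bar\mu$ by time $T$ with $\|u\|_\infty\le Ce^{-h}$.
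Afterwards we take $u=0$.

(ii) Let $n\coloneqq\lfloor\sqrt{\Lambda/T}\rfloor-1$ and $\mu^0\coloneqq(1,1+\varepsilon\cos2\pi nx)$.
Suppose that
\[
\|u\|_\infty\le\eta_0\coloneqq n^{-2}e^{-2nT}.
\]
Since $\eta_0\ge T\Lambda^{-1}e^{-2\sqrt{T\Lambda}}$, it suffices to show that $\mu(T)\ne\bar\mu$.

Let $\mu^\circ$ be the solution starting from $\bar\mu$ with the same control.
At scale $\eta=C_1\eta_0$ we have $|v|\le1/C_1$.
For a large constant $C_1$, Prop.~\ref{prop:stability} with $B=\mathcal L+\mathcal R(v)$ and $r=\mathcal Ev$ gives $\|\widehat{\mu^\circ}(t)\|_\eta\le1$ on $[0,T]$.
With $\sigma\coloneqq2n$, it follows that
\begin{equation}
\label{eq:reference}
|\widehat{\mu^\circ}(t)|_t\le C_1n^{-2},\qquad e^{2n^2T}|\widehat{\mu^\circ}(T,n)|\le(C_1n^{-2})^n.
\end{equation}

Return to scale $1$.
The difference $\xi\coloneqq\widehat\mu-\widehat{\mu^\circ}$ satisfies the equation of Prop.~\ref{prop:analytic} with $B=2\mathcal Q(\widehat{\mu^\circ},\cdot)+\mathcal R(v)$.
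By~\eqref{eq:reference} and $|v|e^{\sigma T}\le n^{-2}$, we may take $\beta=Cn^{-2}$.
The choice of $n$ gives
\[
e^{-8nT}\le\rho=\varepsilon e^{n^2T}\le e^{-2nT},
\]
so $\sigma(\beta+\rho)\to0$.
The $n$-th coefficient of $S(T)\xi(0)$ has modulus at least $c\varepsilon e^{-n^2T}$.
Prop.~\ref{prop:analytic} therefore yields
\[
e^{2n^2T}|\xi(T,n)|\ge(c-o(1))\rho.
\]
The last bound in~\eqref{eq:reference} is $o(\rho)$, and hence $\widehat\mu(T,n)\ne0$.
\end{proof}

By (ii), the cost exceeds every positive power of $\varepsilon$ as $\varepsilon\to0$.
The inputs are thus much larger than the perturbation they remove.
This is why the theorem is compatible with the threshold of~\cite{KMP}, which is defined through the linearization.

\section{Examples}
\label{sec:examples}

\subsection{Two Kuramoto communities}

Let $W_{11}=W_{22}=-K_s\cos2\pi x$ and $W_{12}=W_{21}=-K_c\cos2\pi x$.

\begin{corollary}
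\label{cor:kuramoto}
Let $K_s\in\R$ and $T>0$.
The system is locally exactly controllable to $\bar\mu$ in time $T$ if and only if $K_c\ne0$.
In that case its cost satisfies~\eqref{eq:intro}.
\end{corollary}

\begin{proof}
If $K_c\ne0$, apply Theorem~\ref{thm:main} to the constant deformation at $\zeta=0$.
If $K_c=0$, the datum $\mu_2^0=1+\varepsilon\cos4\pi x$ evolves by the heat equation for every control, and it never becomes uniform.
\end{proof}

When the cross-coupling is strong enough, the restriction to small data can be removed.

\begin{corollary}
\label{cor:global}
Assume $K_c\ne0$ and $K_s-|K_c|<2$.
There are $T_0,M>0$ such that every pair of probability densities in $L^2(\T)$ can be steered to $\bar\mu$ at time $T_0$ with $\|u\|_\infty\le M$.
\end{corollary}

\begin{proof}
Write $\partial\coloneqq(2\pi)^{-1}\partial_x$ and $z_i\coloneqq\widehat\mu_i(1)$.
Each species solves
\[
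\partial_t\mu_i=\partial^2\mu_i-\partial(\mu_i\,\partial\Psi_i),\qquad\Psi_i\coloneqq2\operatorname{Re}(F_ie^{2\pi\ii x}),
\]
where $F_2=(K_cz_1+K_sz_2)/2$ and the control can assign $F_1$ freely.
Use the bounded feedback $F_1=-\operatorname{sgn}(K_c)F_2$.
Let $\tilde\mu\coloneqq\mu_1(\cdot+1/2)$ if $K_c>0$, and $\tilde\mu\coloneqq\mu_1$ otherwise.

Then $\tilde\mu$ and $\mu_2$ solve the same linear Fokker--Planck equation, with drift bounded in terms of $K_s,K_c$.
By Aronson's estimates~\cite{Aronson}, its fundamental solution over any unit time interval lies between two positive constants.
Doeblin's argument gives $\|\tilde\mu-\mu_2\|_{L^1}\le Ce^{-ct}$, and the upper bound gives $\mu_i\le C$ for $t\ge1$.
Hence $F_2=Kz_2/2+O(e^{-ct})$ with $K\coloneqq K_s-|K_c|$.
The entropy $\Ent(\mu_2)\coloneqq\int_\T\mu_2\log\mu_2$ satisfies
\[
\frac d{dt}\Ent(\mu_2)=-\int_\T\frac{|\partial\mu_2|^2}{\mu_2}+K|z_2|^2+O(e^{-ct}).
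\]
The logarithmic Sobolev inequality on the circle~\cite{Weissler} states that $\int_\T|\partial\mu_2|^2/\mu_2\ge2\Ent(\mu_2)$.
With $\Psi\coloneqq2\operatorname{Re}(z_2e^{2\pi\ii x})$ we have $\int_\T e^\Psi\le e^{|z_2|^2}$, so the Gibbs inequality gives
\[
\Ent(\mu_2)\ge\int_\T\Psi\mu_2-\log\int_\T e^\Psi\ge|z_2|^2.
\]
Therefore
\[
\frac d{dt}\Ent(\mu_2)\le-\big(2-\max(K,0)\big)\Ent(\mu_2)+Ce^{-ct}.
\]
By Pinsker's inequality and the bound $\mu_i\le C$, both densities converge to $1$ in $L^2$, uniformly in the initial data.
After a fixed time, Cor.~\ref{cor:kuramoto} applies.
\end{proof}

This includes the values $K_s=3$, $K_c=2$ simulated in~\cite{KMP}, for which the uniform state is unstable.

\subsection{Cell sorting and kernels with higher harmonics}

In the cell-sorting model of~\cite{GHLP}, as regularized in~\cite{KMP}, one has $W_{11}=W_{22}=0$ and $W_{12}=W_{21}=\gamma K_\tau$, where
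\[
\widehat K_\tau(k)=e^{-2\pi^2\tau^2(k^2-1)}\,\frac{\sin(\pi k/2)}{2\pi k},\qquad k\ne0.
\]

\begin{corollary}
\label{cor:sorting}
Local exact controllability to $\bar\mu$ and the asymptotics~\eqref{eq:intro} hold for every $T>0$ in the following cases.
\begin{itemize}
\item[(a)] The cell-sorting model, for each $\gamma\ne0$ and almost every $\tau>0$.
\item[(b)] Any even $C^2$ kernels with $W_{12}=W_{21}$ and $\widehat W_{12}(1)\ne0$, after their harmonics $|k|\ge2$ are multiplied by $s$, for almost every $s\in\R$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), the coefficients $\gamma\zeta^{k^2-1}\sin(\pi k/2)/(2\pi k)$ satisfy (D1) and (D2).
The model corresponds to $\zeta=e^{-2\pi^2\tau^2}$, and this change of variable is a diffeomorphism of $(0,\infty)$ onto $(0,1)$.
For (b), multiplying the harmonics $|k|\ge2$ by $n\zeta$ defines an analytic deformation for each integer $n\ge1$.
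Theorem~\ref{thm:main} gives both claims.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For two coupled Kuramoto communities near the uniform state, the modes hidden from the linearization do not prevent exact desynchronization through one community.
They determine the required amplitude instead, whose logarithm is fixed to leading order by the diffusion and the time horizon.
For kernels with higher harmonics, the argument leaves an exceptional null set of parameters.
We do not know whether it is empty, and the proof does not certify an individual value such as the width $\tau=0.04$ used in~\cite{KMP}.
The exact range of couplings for global desynchronization is also open.
Finally, our inputs oscillate with unbounded frequency near the final time, and it would be useful to know what accuracy is attainable under a bandwidth constraint.

\begin{thebibliography}{99}

\bibitem{Meylahn} J.~M. Meylahn, ``Two-community noisy Kuramoto model,'' \emph{Nonlinearity}, vol.~33, pp.~1847--1880, 2020.

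\bibitem{GHLP} V.~Giunta, T.~Hillen, M.~A. Lewis, and J.~R. Potts, ``Weakly nonlinear analysis of a two-species non-local advection--diffusion system,'' \emph{Nonlinear Anal. Real World Appl.}, vol.~78, 2024.

\bibitem{TR} N.~Tukhlina and M.~Rosenblum, ``Feedback suppression of neural synchrony in two interacting populations by vanishing stimulation,'' \emph{J. Biol. Phys.}, vol.~34, pp.~301--314, 2008.

\bibitem{KMPsingle} D.~Kalise, L.~M. Moschen, and G.~A. Pavliotis, ``Feedback control and local convexification of Wasserstein gradient flows,'' arXiv:2603.13588, 2026.

\bibitem{KMP} D.~Kalise, L.~M. Moschen, and G.~A. Pavliotis, ``Control strategies for multi-species Wasserstein gradient flows,'' arXiv:2609.11422, 2026.

\bibitem{ACU1} F.~Alabau-Boussouira, P.~Cannarsa, and C.~Urbani, ``Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control,'' \emph{NoDEA Nonlinear Differential Equations Appl.}, vol.~29, 2022.

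\bibitem{ACU2} F.~Alabau-Boussouira, P.~Cannarsa, and C.~Urbani, ``Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker--Planck equation,'' arXiv:2303.04465, 2023.

\bibitem{DL} M.~Duprez and P.~Lissy, ``Bilinear local controllability to the trajectories of the Fokker--Planck equation with a localized control,'' arXiv:1909.02831, 2019.

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, ``Navier--Stokes equations: controllability by means of low modes forcing,'' \emph{J. Math. Fluid Mech.}, vol.~7, pp.~108--152, 2005.

\bibitem{Shirikyan} A.~Shirikyan, ``Control theory for the Burgers equation: Agrachev--Sarychev approach,'' arXiv:1712.09807, 2017.

\bibitem{DPU} A.~Duca, E.~Pozzoli, and C.~Urbani, ``On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories,'' arXiv:2407.10521, 2024.

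\bibitem{Nersesyan} V.~Nersesyan, ``Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls,'' arXiv:2611.29575, 2026.

\bibitem{CGR} J.-M. Coron, S.~Guerrero, and L.~Rosier, ``Null controllability of a parabolic system with a cubic coupling term,'' \emph{SIAM J. Control Optim.}, vol.~48, pp.~5629--5653, 2010.

\bibitem{CL} J.-M. Coron and P.~Lissy, ``Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components,'' \emph{Invent. Math.}, vol.~198, pp.~833--880, 2014.

\bibitem{BM} K.~Beauchard and F.~Marbach, ``Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations,'' \emph{J. Math. Pures Appl.}, vol.~136, pp.~22--91, 2020.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}. American Mathematical Society, 2007.

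\bibitem{Neishtadt} A.~I. Neishtadt, ``The separation of motions in systems with rapidly rotating phase,'' \emph{J. Appl. Math. Mech.}, vol.~48, pp.~133--139, 1984.

\bibitem{Nenciu} G.~Nenciu, ``Linear adiabatic theory. Exponential estimates,'' \emph{Comm. Math. Phys.}, vol.~152, pp.~479--496, 1993.

\bibitem{LR} G.~Lebeau and L.~Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol.~20, pp.~335--356, 1995.

\bibitem{Marbach} F.~Marbach, ``Time-iteration methods for controllability,'' arXiv:2602.19272, 2026.

\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Springer, 1990.

\bibitem{Levin} B.~Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, rev.~ed. American Mathematical Society, 1980.

\bibitem{Aronson} D.~G. Aronson, ``Non-negative solutions of linear parabolic equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~22, pp.~607--694, 1968.

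\bibitem{Weissler} F.~B. Weissler, ``Logarithmic Sobolev inequalities and hypercontractive estimates on the circle,'' \emph{J. Funct. Anal.}, vol.~37, pp.~218--234, 1980.

\end{thebibliography}

\end{document}
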